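# The Price of Imputing Incomplete Kernels Before the Number of Clusters Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incomplete kernel matrices can be imputed once and then clustered, or imputed jointly with the clustering. This paper measures the worst-case loss of the first strategy. We seek one imputation whose cost with $\alpha k$ clusters is within a factor $C$ of the joint optimum with $k$ clusters, for every $k$. For kernel $k$-means with given weights and a fixed family of missing patterns, the best factor is governed by the numbers $d_t$, the largest sizes of unions of $t$ antichains of patterns. For large sample size $n$, it is infinite when $\alpha<d_1$, is of order $n^{1/t}$ up to logarithmic factors when $d_t<\alpha<d_{t+1}$, and equals one when $\alpha$ reaches the number of patterns. For the relaxed objective with $m$ learned weights, if the patterns contain a chain of length $m$ and $1\le\alpha<m$, the best factor tends to $m/\lfloor\alpha\rfloor$, which zero filling achieves. Finally, with given weights, $\alpha=1$, and patterns exactly independent of the data, the worst-case factor at missing ratio $\varepsilon$ is $1/(1-\varepsilon)$.

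**Index Terms**—Multiple kernel clustering, incomplete kernels, imputation, hierarchical clustering, antichains

## 1 Introduction

When some views of a sample are absent, the base kernel matrices of a multiple kernel clustering problem lose rows and columns. Two-stage methods fill these in and pass the result to a standard clustering algorithm. The filling may use zeros, means, nearest neighbors, or a kernel completion method [1], [2]. The work in [3] argues that general-purpose filling need not suit clustering. It proposes multiple kernel $k$-means with incomplete kernels (MKKM-IK), which optimizes the absent entries together with the clusters. In its experiments the joint method wins, by a margin that grows with the missing ratio.

Such experiments compare particular filling rules, and a better rule might close the gap. In supervised learning the gap does close asymptotically: almost every imputation followed by a consistent learner is Bayes optimal [4]. For clustering, an imputer that knows the objective and the number $k$ of clusters could simply solve the joint problem. What distinguishes a general-purpose imputation is that it is reused, in particular when several values of $k$ are tried. *How much must be lost when the kernels are imputed before $k$ is known?*

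We answer this question in terms of worst-case objective values, allowing the two-stage method $\alpha\ge1$ times as many clusters as the joint one. Our contributions are as follows.

1. For kernel $k$-means with given weights and any fixed family of missing patterns, we determine the loss up to logarithmic factors, for all but finitely many $\alpha$. Its exponent is a step function of $\alpha$, with steps at the Greene–Kleitman numbers of the family.
2. For the MKKM-IK objective itself, we determine the exact limiting loss when the patterns contain a chain of full length. In this case no imputation has a better guarantee than zero filling.
3. For given weights, $\alpha=1$, and patterns exactly independent of the data, we show that the loss is $1/(1-\varepsilon)$ at missing ratio $\varepsilon$.

The lower bounds need no complexity assumption and hold even for imputers that know the ground truth. To our knowledge, they are the first to separate joint clustering from every imputation that does not depend on $k$.

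## 2 Related Work

### 2.1 Multiple Kernel k-Means with Incomplete Kernels

There are $n$ samples and $m$ views. The *pattern* $S_i\subseteq[m]$ of sample $i$ is its nonempty set of observed views. For each view $p$ we are given the Gram matrix $\mathbf K_p^{(cc)}$ of the observed features $x_i^p\in\ell_2$. An *imputation* $\mathbf K=(\mathbf K_1,\dots,\mathbf K_m)$ extends these blocks to positive semidefinite $n\times n$ matrices. Equivalently, it supplies the absent features and produces full vectors $\hat x_i$. We write $\|x\|_S^2=\sum_{p\in S}\|x^p\|^2$.

Let $\tau_k(\mathbf A)$ be the sum of all but the $k$ largest eigenvalues of $\mathbf A\succeq0$. We consider the discrete, relaxed and learned-weight objectives

$$\mathsf D_k(\mathbf K)=\min_{c_1,\dots,c_k}\sum_{i=1}^n\min_a\|\hat x_i-c_a\|^2,\qquad \mathsf R_k(\mathbf K)=\tau_k\Big(\sum_p\mathbf K_p\Big),\tag{1}$$

$$\mathsf L_k(\mathbf K)=\min_{\mathbf H,\boldsymbol\beta}\ \sum_p\beta_p^2\,\mathrm{Tr}\big(\mathbf K_p(\mathbf I_n-\mathbf H\mathbf H^\top)\big),\tag{2}$$

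where $\mathbf H^\top\mathbf H=\mathbf I_k$ and $\boldsymbol\beta$ ranges over the probability simplex. All three are zero for $k\ge n$. Eq. (1) covers any given positive weights, since these can be absorbed into the kernels.

For each objective $\mathsf F$, the *joint optimum* is $\mathsf F_k^*=\inf_{\mathbf K}\mathsf F_k(\mathbf K)$. Thus $\mathsf L_k^*$ is the optimal value of MKKM-IK [3, Eq. (7)]. Filling each sample from its own center gives

$$\mathsf D_k^*=\min_{c_1,\dots,c_k}\sum_{i=1}^n\min_a\|x_i-c_a\|_{S_i}^2,\tag{3}$$

which is the $k$-POD objective [5]. Approximation schemes and coresets for Eq. (3) are developed in [6], [7], and statistical guarantees for clustering with missing data are given in [8], [9]. These works take $k$ as given.

### 2.2 Solutions for Every Number of Clusters

For complete data, a single hierarchy can be within a constant factor of optimal for all $k$. This is shown for $k$-center in [10] and for $k$-median and $k$-means in [11], [12]. The work in [13] finds the exact constants for radius and diameter objectives. Our definition is modeled on its price of hierarchy, and we borrow from [10]–[12] the nesting of solutions with geometrically spaced costs. That technique does not apply directly to Eq. (3), because samples with different patterns measure distance differently.

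## 3 The Proposed Algorithm

### 3.1 Formulation of Universal Imputation

**Definition 1.** Let $\alpha,C\ge1$. An imputation $\mathbf K$ is *$(\alpha,C)$-universal* for $\mathsf F$ if

$$\mathsf F_{\lfloor\alpha k\rfloor}(\mathbf K)\le C\,\mathsf F_k^*\qquad\text{for every integer }k\ge1.\tag{4}$$

Let $\mathcal P$ be a family of patterns. The *price* $\rho_{\mathsf F}(\mathcal P,\alpha,n)$ is the infimum of the $C\ge1$ for which every instance with at most $n$ samples and patterns in $\mathcal P$ has such an imputation. It is infinite if no $C$ works.

Order $\mathcal P$ by inclusion. An antichain is a set of pairwise incomparable patterns. Let $d_t$ be the largest size of a union of $t$ antichains in $\mathcal P$, as studied by Greene and Kleitman [14]. If the longest chain has $h$ elements, then

$$d_1<d_2<\dots<d_h=|\mathcal P|.$$

Zero filling splits each joint cluster into at most $|\mathcal P|$ clusters, one per pattern. To use fewer, some samples must copy views from other samples. Copying has a cost at smaller $k$, since a feature seen once and copied $W$ times counts $W$ times in the objective. Our algorithm therefore merges only groups of comparable size, an idea familiar from exponential histograms [15]. The main difficulty is to keep this inflation from compounding across values of $k$.

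### 3.2 Imputation by Antichain Routing

The algorithm takes an integer $t\ge1$ and a slack $\delta\in(0,1]$, and has three steps.

i) *Building one tree for each pattern.* Put $k_1=1$ and $U_j=\mathsf D^*_{k_j}$. While $U_j>0$, let $k_{j+1}$ be the least integer $k\ge(1+\delta)k_j$ with $\mathsf D_k^*\le U_j/16$. The sequence ends at a level $J$ with $U_J=0$. Let $c_{j,a}$, $a\in[k_j]$, be optimal centers in Eq. (3) at level $j$.

A *node* is a triple $u=(j,a,S)$ with $S\in\mathcal P$. For $j\ge2$, its parent is $(j-1,b,S)$, where $b$ minimizes $\|c_{j,a}-c_{j-1,b}\|_S$. This minimum is the edge length $\ell(u)$.

Attach each sample $i$ to a leaf $(J,a,S_i)$ with $\|x_i-c_{J,a}\|_{S_i}=0$. Let $N(u)$ count the samples attached in the subtree of $u$, which includes $u$ itself. Discard the nodes with $N(u)=0$.

ii) *Choosing switches between trees.* Put $Q=|\mathcal P|J/\delta$ and $B=(Qn)^{1/t}$. For a node $u$ at level $j$, put $w(u)=k_jN(u)$. Call $u$ *regular* if

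- (a) $w(u)\le Qw(v)$ for every ancestor $v$, and
- (b) for every $l>j$, it has at most $Qk_l/k_j$ descendants at level $l$.

A root has $w\le n$, so regular nodes satisfy $1\le w(u)\le Qn$. The *color* $\gamma(u)$ of a regular node is the least $\gamma\in[t]$ such that $w(u')\le B^\gamma$ for all regular $u'$ in its subtree.

For an irregular node, put $\sigma(u)=u$. For a regular node $u=(j,a,S)$, let $\sigma(u)$ be a regular node $(j,a,T)$ of the same color with $T\supseteq S$ maximal. Then $\sigma\circ\sigma=\sigma$. We call the fixed points of $\sigma$ *exits*.

iii) *Routing and filling.* Each sample starts at its leaf. On arriving at $u=(j,a,S)$, it moves to $\sigma(u)=(j,a,T)$ and copies the views in $T\setminus S$ from $c_{j,a}$. It then proceeds to the parent of $\sigma(u)$. Views still absent after level 1 are set to zero.

> **Algorithm 1. Antichain Routing**
>
> **Input:** $\{\mathbf K_p^{(cc)}\}$, $\{S_i\}$, $t$ and $\delta$.
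>
> 1. Compute the levels, centers and trees of step i).
> 2. Color the regular nodes and form $\sigma$ as in step ii).
> 3. Route and fill every sample as in step iii).
>
> **Output:** the Gram matrices of the filled features.

Optimal centers can be taken to be view-wise means of observed features, or zero where none is observed, so only kernel entries are needed. Given the joint solutions, the algorithm runs in polynomial time. Finding those solutions includes solving $k$-means, so we claim existence of the imputation and not an efficient way to compute it from scratch.

## 4 Analysis of the Price of Imputation

### 4.1 The Discrete Objective

**Theorem 1.** *Fix $\mathcal P$ and $\alpha\ge1$, and write $\rho=\rho_{\mathsf D}(\mathcal P,\alpha,n)$. The following hold for all sufficiently large $n$, with positive constants depending only on $\mathcal P$ and $\alpha$.*

1. *If $\alpha<d_1$, then $\rho=\infty$.*
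2. *If $h\ge2$ and $d_1\le\alpha<d_2$, then $\rho=\Theta(n)$.*
3. *If $2\le t<h$ and $d_t<\alpha<d_{t+1}$, then*
$$c_1n^{1/t}\le\rho\le c_2n^{1/t}(\log n)^{2h}.\tag{5}$$
*The lower bound also holds at $\alpha=d_t$.*
4. *If $\alpha\ge|\mathcal P|$, then $\rho=1$, and zero filling attains it.*

The price is therefore finite for all $n$ exactly when $\alpha\ge d_1$. It is bounded independently of $n$ exactly when $\alpha\ge|\mathcal P|$, at which point zero filling already suffices.

The generator of missing views in [3] can produce every nonempty pattern. For this family, Erdős' theorem [16] states that $d_t$ is the sum of the $t$ largest binomial coefficients $\binom mi$, for $t\le m$. Table 1 shows the case of four kernels.

**TABLE 1.** Price for four views and all patterns, up to constant and logarithmic factors

| $\alpha$ | $[1,6)$ | $[6,10)$ | $(10,14)$ | $(14,15)$ | $[15,\infty)$ |
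|---|---|---|---|---|---|
| $\rho_{\mathsf D}$ | $\infty$ | $n$ | $n^{1/2}$ | $n^{1/3}$ | $1$ |

The theorem does not determine the exponent at the isolated values $\alpha=d_t$ with $2\le t<h$. There it lies between $1/t$ and $1/(t-1)$. The proof is in Appendices A and B.

### 4.2 The Relaxed Objectives

**Theorem 2.** *Suppose that $\mathcal P$ contains a chain of $m$ patterns and that $1\le\alpha<m$. Then $\rho_{\mathsf R}(\mathcal P,\alpha,n)=\infty$ for all large $n$, and*

$$\lim_{n\to\infty}\rho_{\mathsf L}(\mathcal P,\alpha,n)=\frac m{\lfloor\alpha\rfloor}.\tag{6}$$

*Zero filling is $(\alpha,m/\lfloor\alpha\rfloor)$-universal for $\mathsf L$ on every instance. For $\alpha\ge m$, it is $(\alpha,1)$-universal for both objectives on every instance.*

With equal numbers of clusters, the joint optimum of MKKM-IK can thus beat the best reusable imputation by a factor approaching $m$, and by no more. Learning the weights keeps the loss finite because it lets the two-stage method discard all but $\lfloor\alpha\rfloor$ views. The proof is in Appendix C.

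### 4.3 The Effect of the Missing Ratio

Let $m\ge2$ and $[m]\in\mathcal P$. Fix positive integers $\nu_S$, $S\in\mathcal P$, with sum $\nu$. An instance is *balanced* if it is obtained from a complete data set by including each point $\nu_S$ times with pattern $S$, for every $S$. This idealizes missingness completely at random: pattern and features are exactly independent under the empirical distribution. The missing ratio, that is, the fraction of incomplete samples, is $\varepsilon=1-\nu_{[m]}/\nu$.

**Theorem 3.** *For $\mathsf F\in\{\mathsf D,\mathsf R\}$, the least $C$ such that every balanced instance, of any size, has a $(1,C)$-universal imputation is $1/(1-\varepsilon)$.*

This has the same direction as the trend observed in [3], although it concerns worst-case objective values and not label accuracy. The proof is in Appendix D.

## 5 Conclusion

An imputation that suits one number of clusters can be incompatible with another. For kernel $k$-means with given weights, the size of this conflict is governed by the antichains of the missing patterns. For MKKM-IK with a full chain of patterns, zero filling already has the best guarantee that is uniform in $n$. Open questions include the exponent at the thresholds $\alpha=d_t$ and the relaxed prices for arbitrary families. Our hard instances use widely separated scales, so it would also be useful to know the price when distance ratios are bounded.

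## Appendix A: Upper Bounds in Theorem 1

For part 4, take $k$ optimal joint centers. For each $S\in\mathcal P$, make a copy of each center with the views outside $S$ set to zero. These $|\mathcal P|k$ centers serve the zero-filled data at cost at most $\mathsf D_k^*$.

The next two lemmas also allow $\delta=0$.

**Lemma 1.** *For every $k\ge1$, some level $j$ has $k_j\le(1+\delta)k$ and $U_j\le16\mathsf D_k^*$. If $\delta>0$, then $J\le2+\log n/\log(1+\delta)$.*

*Proof.* If $k\ge k_J$, use level $J$. Otherwise $k_j\le k<k_{j+1}$ for some $j$. If $\mathsf D_k^*>U_j/16$, use level $j$.

In the remaining case $k\ge k_j+1$. The definition of $k_{j+1}$ then forces $k<(1+\delta)k_j$, and hence
$$k_{j+1}=\lceil(1+\delta)k_j\rceil\le(1+\delta)k.$$
Since $U_{j+1}\le\mathsf D_k^*$, level $j+1$ works. Finally, $(1+\delta)^{J-2}\le k_{J-1}<n$ when $J\ge2$. ∎

Let $g(u)$ be the number of samples that visit node $u$ in step iii).

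**Lemma 2.** *Let $\sigma$ be any idempotent map sending each node $(j,a,S)$ to a node $(j,a,T)$ with $T\supseteq S$. Suppose that $g(u)\le\Gamma N(u)$ for all $u$. If level $j$ has $q$ exits, then $\mathsf D_q(\mathbf K)\le4\Gamma U_j$.*

*Proof.* Let $u$ be the level-$l$ node on the path from the leaf of sample $i$ to its root. Let $e_l(i)$ be the $S_i$-distance from $x_i$ to the center of $u$, and let $r_l(i)$ be its $S_i$-distance to the nearest level-$l$ center. For $l\ge2$, the choice of parents gives
$$\ell(u)\le e_l(i)+r_{l-1}(i),\qquad e_{l-1}(i)\le2e_l(i)+r_{l-1}(i).$$
Regard $e_l$ and $r_l$ as vectors in $\mathbb R^n$. We have $e_J=0$, $\|r_l\|=\sqrt{U_l}$ and $\sqrt{U_l}\le\sqrt{U_{l-1}}/4$. Downward induction gives $\|e_l\|\le2\sqrt{U_l}$, so
$$\Big(\sum_{u\text{ at level }l}N(u)\ell(u)^2\Big)^{1/2}\le\tfrac32\sqrt{U_{l-1}}.\tag{7}$$

Samples using the same exit $(j,a,T)$ follow the same route afterwards, so their final features agree outside $T$. Give them the center that equals $c_{j,a}$ on $T$ and takes these common values elsewhere.

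During routing, consider a sample's distance to the center of its current node, measured on that node's pattern. It is zero at the leaf, is unchanged by a switch, and grows by at most $\ell(u)$ along the edge leaving $u$. The distance to the assigned center is therefore at most the total length traveled before level $j$. Minkowski's inequality and Eq. (7) give
$$\sqrt{\mathsf D_q(\mathbf K)}\le\sum_{l>j}\tfrac32\sqrt{\Gamma U_{l-1}}\le2\sqrt{\Gamma U_j}.\qquad∎$$

For part 2, take $\delta=0$ and replace step ii) by sending each node $(j,a,S)$ to a node $(j,a,T)$ with $T\supseteq S$ maximal. The exits at each center form an antichain, so level $j$ has at most $d_1k_j$ exits. Also $g(u)\le n\le nN(u)$. Lemmas 1 and 2 yield a $(d_1,64n)$-universal imputation.

**Lemma 3.** *In Algorithm 1, level $j$ has at most $(d_t+\delta)k_j$ exits. Moreover, $g(u)\le A^{h-1}QB\,N(u)$ for all $u$, where $A=2|\mathcal P|JQ$.*

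*Proof.* Fix a pattern and levels $l\ne j$. If $l<j$, let $v(u)$ be the level-$l$ ancestor of a level-$j$ node $u$. Then $\sum_uN(u)/N(v(u))\le k_l$. Each violation of (a) contributes more than $Qk_l/k_j$ to this sum, so there are at most $k_j/Q$ violations.

If $l>j$, the tree has at most $k_l$ nodes at level $l$, so at most $k_j/Q$ nodes violate (b). Summing over patterns and over $l$ gives at most $\delta k_j$ irregular nodes at level $j$.

At each center, the regular exits of one color form an antichain. There are $t$ colors, and hence at most $d_t$ regular exits per center. This proves the first claim.

For regular $u$, the definition of color and condition (a) give
$$w(u)\le B^{\gamma(u)}\le BQ\,w(u).\tag{8}$$
Also $\gamma(u')\le\gamma(u)$ for every regular $u'$ in the subtree of $u$.

Let $u=(j,a,T)$ be regular, and let $s$ be the size of the longest chain in $\mathcal P$ with top element $T$. We show by induction on $s$ that
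$$g(u)\le A^{s-1}B^{\gamma(u)}/k_j.\tag{9}$$
Patterns only grow along a route, so a sample never returns to a tree that it has left. The visitors of $u$ that started in its tree thus number at most $N(u)\le B^{\gamma(u)}/k_j$. For $s=1$ there are no others.

Every other visitor entered the tree by a switch $u''\to u'$. Here $u'$ is a regular node in the subtree of $u$, at some level $l\ge j$. The node $u''$ is regular, has the same center and color as $u'$, and has a strictly smaller pattern. For each $l$, there are at most $Qk_l/k_j$ choices of $u'$, and at most $|\mathcal P|$ choices of $u''$ for each. By induction, these visitors number at most
$$\sum_{l\ge j}\frac{Qk_l}{k_j}\,|\mathcal P|\,\frac{A^{s-2}B^{\gamma(u)}}{k_l}\le\frac{A^{s-1}}2\,\frac{B^{\gamma(u)}}{k_j}.$$
Since $A\ge2$, this proves Eq. (9).

Eqs. (8) and (9) give the second claim for regular nodes. No sample switches into an irregular node from another tree. Such a node is either a leaf with $g=N$ or receives all its visitors from its children. Since $N$ is additive over children, induction from the leaves completes the proof. ∎

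For part 3, fix $\delta\in(0,1]$ with $(d_t+\delta)(1+\delta)\le\alpha$. By Lemmas 1–3, the output is $(\alpha,64A^{h-1}QB)$-universal. Both $J$ and $Q$ are $O(\log n)$, so this factor is $O(n^{1/t}(\log n)^{2h})$. ∎

## Appendix B: Lower Bounds in Theorem 1

Let $0\le t<h$ and $\alpha<d:=d_{t+1}$. We show that the price is infinite for large $n$ if $t=0$, and is $\Omega(n^{1/t})$ otherwise.

*The instance.* Let $\mathcal A\subseteq\mathcal P$ be a union of $t+1$ antichains with $d$ elements. For $S\in\mathcal A$, let $r(S)$ be the largest size of a chain in $\mathcal A$ strictly above $S$. Then $0\le r(S)\le t$, and $S\subsetneq T$ implies $r(S)>r(T)$.

List the unions of two distinct members of $\mathcal A$ as $V_1,\dots,V_E$. Starting from $M_0=1$, choose integers
$$N_j>\alpha mEM_{j-1},\qquad M_j=M_{j-1}N_j^{|V_j|}.$$
Enumerate $\prod_j[N_j]^{V_j}$ as $z_1,\dots,z_M$, with entries $z_a(j,p)$. Since $\alpha<d$, we can successively choose positive integers $b_a$ with
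$$\alpha(b_1+\dots+b_a+M)<db_a.$$
Put $b=\sum_ab_a$. All these numbers depend only on $\mathcal P$ and $\alpha$.

For $a\in[M]$ and $y\in[b_a]$, let $X(a,y)$ be the vector whose view $p$ is the orthogonal sum
$$\Big(\bigoplus_{j:\,p\in V_j}\eta^j\mathbf e_{z_a(j,p)}\Big)\oplus\eta^{E+a}\mathbf e_{(a,y)}.$$
Here $\mathbf e$ denotes standard basis vectors. Let $X(a)$ be the same vector with the last summand set to zero in every view.

Fix an integer $W\ge1$. For each $a$, $y$ and $S\in\mathcal A$, include $W^{r(S)}$ copies of $X(a,y)$ with pattern $S$. The number of samples is $n\le dbW^t$. Given $C\ge1$, choose $\eta>0$ with
$$Cnm(E+1)\eta^2\le\frac1{32db},\qquad(\sqrt m+1)\eta\le\frac14.\tag{10}$$
Suppose that $\mathbf K$ is $(\alpha,C)$-universal for this instance.

*Large values of $k$ force copying.* Fix $a$ and take $k=b_1+\dots+b_a+M$. The centers $X(a',y)$ for $a'\le a$, together with $X(a')$ for $a'>a$, show that
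$$\mathsf D_k^*\le nm\eta^{2(E+a+1)}.$$
By Eqs. (4) and (10), some set of fewer than $db_a$ centers has every imputed sample within distance $\eta^{E+a}/2$ of one of them.

For each of the $db_a$ pairs $(y,S)$, choose a center that is this close to at least $W^{r(S)}/(db)$ of its copies. Two distinct pairs $(y,S)$ and $(y',T)$ choose the same center. We have $S\ne T$, since otherwise their observed features differ by at least $\sqrt2\eta^{E+a}$. Name the pairs so that $S\subsetneq V:=S\cup T$, and let $G_a$ be the selected copies of $(y,S)$.

A member of $G_a$ equals $X(a,y)$ on $S$ and is within $\eta^{E+a}$ of $X(a,y')$ on $T\setminus S$. Hence
$$|G_a|\ge\frac{W^{r(S)}}{db},\qquad\|\hat x-X(a)\|_V\le(\sqrt m+1)\eta^{E+a}\le\frac{\eta^E}4\quad(\hat x\in G_a).\tag{11}$$

*Copying is costly at another value of $k$.* Some $V_j$ occurs as $V$ for at least $M/E$ indices $a$. Each value of $z_a(j,\cdot)$ occurs $M/N_j^{|V_j|}$ times. So at least $N_j^{|V_j|}/E$ of these indices have distinct $z_a(j,\cdot)$. Their vectors $X(a)$ are pairwise at $V_j$-distance at least $\sqrt2\eta^j$.

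Take $k=mM_{j-1}N_j^{|V_j|-1}$, so that $\alpha k<N_j^{|V_j|}/E$. Given optimal $\lfloor\alpha k\rfloor$ centers for the imputed data, one of these vectors is at $V_j$-distance at least $\eta^j/2$ from all of them. By Eq. (11), for some $S\in\mathcal A$ with $S\subsetneq V_j$,
$$\mathsf D_{\lfloor\alpha k\rfloor}(\mathbf K)\ge\frac{W^{r(S)}\eta^{2j}}{16db}.\tag{12}$$

To bound the joint optimum, take for each $p\in V_j$ one center for every value of $z(1,\cdot),\dots,z(j-1,\cdot)$ and of $z(j,\cdot)$ outside $p$. Encode these values as above and set all remaining summands to zero. This uses at most $k$ centers.

A sample missing some view in $V_j$ costs at most $m(E+1)\eta^{2j+2}$. Any other sample costs at most $\eta^{2j}$ more, and its pattern strictly contains $S$. There are at most $dbW^{r(S)-1}$ samples of the second kind, and none if $t=0$. Thus
$$\mathsf D_k^*\le\eta^{2j}\big(dbW^{r(S)-1}+nm(E+1)\eta^2\big),\tag{13}$$
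where the first term is absent if $t=0$.

For $t=0$, Eqs. (10), (12) and (13) contradict Eq. (4) for every $C$, using only $db$ samples. For $t\ge1$, they give $C\ge W/(32d^2b^2)$. Given a sample bound $n$, take $W=\lfloor(n/(db))^{1/t}\rfloor$. ∎

## Appendix C: Proof of Theorem 2

The function $\tau_k$ is continuous and monotone in the semidefinite order. By interlacing, it does not increase on passing to a principal submatrix. For residuals $a_p=\mathrm{Tr}(\mathbf K_p(\mathbf I-\mathbf H\mathbf H^\top))$, we have $a_p\ge\tau_k(\mathbf K_p)$, and Cauchy–Schwarz gives
$$\min_{\boldsymbol\beta}\sum_p\beta_p^2a_p=\Big(\sum_pa_p^{-1}\Big)^{-1}\ge\frac1m\min_pa_p.\tag{14}$$
The value is zero if some $a_p$ is zero.

*Upper bounds.* Let $q=\min(\lfloor\alpha\rfloor,m)$, and take any joint solution with $k$ clusters. Its residuals satisfy $a_p\ge\tau_k(\mathbf K_p^{(cc)})$. Let $I$ consist of the $q$ views with the smallest residuals.

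Take $k$ leading eigenvectors of each zero-filled kernel in $I$. Together they span at most $qk$ dimensions and leave residual at most $a_p$ in each view $p\in I$. Since $\sum_{p\in I}a_p^{-1}\ge(q/m)\sum_pa_p^{-1}$, zero filling loses at most a factor $m/q$ for $\mathsf L$. If $q=m$, the same subspace gives the factor one for $\mathsf R$.

*The instance.* Now let $q=\lfloor\alpha\rfloor<m$. Relabel the views so that $[l]\in\mathcal P$ for all $l\le m$. Put $s=m^{m+1}$, and choose an integer $r>s$ with
$$\alpha r<(q+1)(r-s).$$
Fix positive diagonal $r\times r$ matrices $\boldsymbol\Lambda_p$, and let $0<\zeta<1$.

Form $m$ groups of $r$ samples. Group $l$ has pattern $[l]$, and its features in view $p\le l$ are the rows of $\zeta^{l-p}\boldsymbol\Lambda_p$. Using the same formula for $p>l$ gives an imputation whose feature columns all lie in the $r$-dimensional space $\{(\zeta^lv)_{l\le m}:v\in\mathbb R^r\}$. This is a block version of the triangular degeneration familiar from rank-one approximation with missing data [17].

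**Lemma 4.** *Consider imputations along a sequence $\zeta\to0$ for which every $\tau_s(\mathbf K_p)$ stays bounded. For every set $I$ of $q+1$ views,*
$$\liminf\ \tau_{\lfloor\alpha r\rfloor}\Big(\sum_{p\in I}\mathbf K_p\Big)>0.$$

*Proof.* Let $\mathbf X_p\in\mathbb R^{mr\times r}$ hold the imputed features projected onto the original $r$ coordinates, so that $\mathbf X_p\mathbf X_p^\top\preceq\mathbf K_p$. Let $\mathbf V_p$ hold its $r-s$ trailing right singular vectors. Then $\mathbf X_p\mathbf V_p$ is bounded.

Every subsequence has a further subsequence along which all $\mathbf V_p$ converge and all $\mathbf X_p\mathbf V_p$ converge, the latter to limits $\mathbf Y_p$. The matrix $\mathbf Y_p$ vanishes on the groups $l>p$ and has full column rank on group $p$. By block triangularity, $\sum_{p\in I}\mathbf Y_p\mathbf Y_p^\top$ has rank $(q+1)(r-s)>\alpha r$. Continuity and monotonicity of $\tau$ give the claim. ∎

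*Given weights.* Take $\boldsymbol\Lambda_p=\mathbf I$, and suppose that $(\alpha,C)$-universal imputations for $\mathsf R$ exist for every $\zeta$. Eq. (4) at $k=1$ gives $\tau_s(\mathbf K_p)\le C\mathsf R_1^*\le Cm^2r$. By Lemma 4, $\mathsf R_{\lfloor\alpha r\rfloor}(\mathbf K)>0$ for small $\zeta$. This contradicts Eq. (4), because $\mathsf R_r^*=0$.

*Learned weights.* Add $n_0>\alpha r$ complete samples. In each view, their features have squared norm $\zeta$ and are orthogonal to one another and to the original coordinates. Given $C\ge1$, fix $0<\theta<1/(2mCr)$. Let $\boldsymbol\Lambda_p^2$ have $m^p$ diagonal entries equal to one and the rest equal to $\theta^p$.

Suppose that $(\alpha,C)$-universal imputations for $\mathsf L$ exist for every $\zeta$. At $k=m^p$ and for small $\zeta$,
$$\mathsf L_k^*\le\tau_k(\mathbf K_p^{(cc)})\le2r\theta^p.$$
By Eqs. (4) and (14), some view $p'$ has $\tau_{\lfloor\alpha k\rfloor}(\mathbf K_{p'})<\theta^{p-1}$.

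If $p'>p$, its observed block has $m^{p'}>\alpha k$ eigenvalues of size at least one. If $p'<p$, it has $r>\alpha k$ eigenvalues of size at least $\theta^{p-1}$. Both cases are impossible, so $p'=p$. It follows that $\tau_s(\mathbf K_p)\le1$ for every $p$.

Apply Lemma 4 to the principal submatrices on the original $mr$ samples. It yields $c>0$ such that, for small $\zeta$ and every $\mathbf H$ with $\lfloor\alpha r\rfloor$ columns, at most $q$ views have residual below $c$. The added samples make every residual at least $(n_0-\alpha r)\zeta$. Therefore
$$\mathsf L_{\lfloor\alpha r\rfloor}(\mathbf K)\ge\Big(\frac q{(n_0-\alpha r)\zeta}+\frac mc\Big)^{-1}.$$
The imputation with a common $r$-dimensional space leaves residual $n_0\zeta$ in each view, so $\mathsf L_r^*\le n_0\zeta/m$. Letting $\zeta\to0$ gives
$$C\ge\frac mq\Big(1-\frac{\alpha r}{n_0}\Big).$$
Letting $n_0\to\infty$ proves Eq. (6). ∎

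## Appendix D: Proof of Theorem 3

Let $f_k$ be the objective value of the underlying complete data set. Restoring the true features has cost $\nu f_k$. The complete samples alone give $\mathsf F_k^*\ge\nu_{[m]}f_k$. This proves the upper bound.

*Lower bound for $\mathsf D$.* Take one point for each $z\in[N]^m$, with feature $\mathbf e_{z_p}\oplus\eta\mathbf e_z$ in view $p$. At $k=N^m$ the joint optimum is zero, so a $(1,C)$-universal imputation must place every sample on one of the complete points. Any observed view identifies $z$. The imputation is therefore the true one.

Now take $k=2N^{m-1}$. Distinct points have squared distance at least two, so a cluster of $a$ points costs at least $a-1$. The true imputation thus costs at least $\nu(N^m-k)$.

For the joint problem, use two families of centers, both with zero second summands. The $N^{m-1}$ centers $(\mathbf e_{z_1},\dots,\mathbf e_{z_m})$ with $\sum_pz_p\equiv0\pmod N$ serve every incomplete sample at cost at most $m\eta^2$. The $N^{m-1}$ centers $(\mathbf e_{z_1},\dots,\mathbf e_{z_{m-1}},0)$ serve every complete sample at cost at most $1+m\eta^2$. Hence
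$$\mathsf D_k^*\le N^m(\nu_{[m]}+\nu m\eta^2).$$
Letting $\eta\to0$ and $N\to\infty$ gives $C\ge\nu/\nu_{[m]}$.

*Lower bound for $\mathsf R$.* Take $m$ points, where point $a$ has feature $\mathbb 1[a=p]\oplus\eta\mathbf e_a$ in view $p$. At $k=m$ the joint optimum is zero, so every imputed sample lies in the span of these points. Any observed view determines its coefficients, and the imputation is again the true one. The points are orthogonal with norm at least one, so $\mathsf R_{m-1}(\mathbf K)\ge\nu$.

For the joint problem, fill each incomplete sample so that its $m$ leading coordinates sum to zero, and set its other absent coordinates to zero. Consider the $(m-1)$-dimensional subspace on which the leading coordinates sum to zero and all others vanish. Squared distances to it are at most $m\eta^2$ for incomplete samples and $1/m+m\eta^2$ for complete ones. Hence
$$\mathsf R_{m-1}^*\le\nu_{[m]}+\nu m^2\eta^2.$$
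Letting $\eta\to0$ gives $C\ge\nu/\nu_{[m]}=1/(1-\varepsilon)$. ∎

## References

[1] A. Trivedi, P. Rai, H. Daumé III, and S. L. DuVall, "Multiview clustering with incomplete views," in *Proc. Mach. Learn. Social Comput. Workshop*, 2010.

[2] S. Bhadra, S. Kaski, and J. Rousu, "Multi-view kernel completion," *Mach. Learn.*, vol. 106, no. 5, 2017.

[3] X. Liu, X. Zhu, M. Li, L. Wang, E. Zhu, T. Liu, M. Kloft, D. Shen, J. Yin, and W. Gao, "Multiple kernel k-means with incomplete kernels," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, no. 5, 2020.

[4] M. Le Morvan, J. Josse, E. Scornet, and G. Varoquaux, "What's a good imputation to predict with missing values?" in *Proc. NeurIPS*, 2021.

[5] J. T. Chi, E. C. Chi, and R. G. Baraniuk, "k-POD: A method for k-means clustering of missing data," *Amer. Statistician*, vol. 70, no. 1, 2016.

[6] E. Eiben, F. V. Fomin, P. A. Golovach, W. Lochet, F. Panolan, and K. Simonov, "EPTAS for k-means clustering of affine subspaces," in *Proc. SODA*, 2021.

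[7] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu, "Coresets for clustering with missing values," in *Proc. NeurIPS*, 2021.

[8] X. Guan, "Statistical properties of k-means clustering for data missing completely at random," arXiv:2607.01945, 2026.

[9] B. Even, "Clustering Gaussian mixtures with missing data: Computational and statistical thresholds," arXiv:2612.03565, 2026.

[10] S. Dasgupta and P. M. Long, "Performance guarantees for hierarchical clustering," *J. Comput. Syst. Sci.*, vol. 70, no. 4, 2005.

[11] C. G. Plaxton, "Approximation algorithms for hierarchical location problems," *J. Comput. Syst. Sci.*, vol. 72, no. 3, 2006.

[12] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.*, vol. 39, no. 8, 2010.

[13] A. Arutyunova and H. Röglin, "The price of hierarchical clustering," arXiv:2205.01417, 2022.

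[14] C. Greene and D. J. Kleitman, "The structure of Sperner k-families," *J. Combin. Theory Ser. A*, vol. 20, no. 1, 1976.

[15] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, no. 6, 2002.

[16] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[17] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 4, 2011.
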